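\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumerate}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\wCR}{w_{\mathrm{CR}}}
\newcommand{\wWR}{w_{\mathrm{WR}}}
\DeclareMathOperator{\inte}{int}

\title{Bounding the Number of Winners under\\ Clone Resistance and Weak Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goto (2026) showed that, for $p\in(0,1)$, no nontrivial scoring rule is $p$-clone resistant once four alternatives are allowed. We ask how selective a $p$-clone resistant rule can be if it need only be anonymous, neutral, homogeneous, and weakly consistent. In large elections under impartial culture, such a rule chooses on average at least $m/2-o(1)$ of the $m$ alternatives, for fixed $p\in(0,1)$ and $m\to\infty$. This bound is tight. We also locate the transition to the case $p=1$, where the Plurality rule has one winner on average. If $(1-p)m\to\lambda$ and cloning is only required to keep the existing winners, the optimal number of winners is $m^{1-e^{-2\lambda}+o(1)}$. Under full $p$-clone resistance, the exponent lies between $1-e^{-2\lambda}$ and $1-e^{-16\lambda}$.
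\end{abstract}

\section{Introduction}

A rule that declares every alternative a winner cannot be upset by the entry of a clone, nor by the merger of two electorates that agree on a winner. It also decides nothing. How many alternatives can a rule reject while keeping both guarantees?

\citet{goto2026} studies an entrant $x'$ that is ranked just below $x$ by a fraction $p$ of the voters of each type, and just above $x$ by the rest. \textit{$p$-Clone Resistance} (\textit{$p$-CR}) says that such an entry does not change which of the original alternatives win. The Plurality rule satisfies \textit{$1$-CR}, and Goto characterizes it by \textit{Anonymity}, \textit{Neutrality}, \textit{Consistency}, and a strengthening of this condition. For $p\in(0,1)$, nontrivial scoring rules satisfy \textit{$p$-CR} with three alternatives but not with four.

We determine how much is gained by leaving the class of scoring rules. We keep \textit{Anonymity}, \textit{Neutrality}, and \textit{Homogeneity}, and we impose only \textit{Weak Consistency}: a common winner of two electorates wins in their union. We measure a rule by its expected number of winners when rankings are independent and uniform and the number of voters tends to infinity. For fixed $p\in(0,1)$, the smallest value compatible with \textit{$p$-CR} is $m/2$, up to an error exponentially small in the number $m$ of alternatives. A large random profile almost never contains clones. It is \textit{Weak Consistency} that carries the restriction from cloned profiles to typical ones.

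At $p=1$ the smallest value is $1$. We show that the change takes place when $1-p$ is of order $1/m$. For $p\ge1/2$, one can achieve $m^{o(1)}$ winners exactly when $(1-p)m\to0$, and $m^{1-o(1)}$ winners are unavoidable exactly when $(1-p)m\to\infty$. Our lower bounds use only one half of \textit{$p$-CR}, namely that no winner is lost. For that half we find the exact exponent throughout the transition.

The closest earlier result is Theorem~1 of \citet{bbs2016}, in the form proved by \citet[Theorem~1]{bb2026}. With unboundedly many alternatives, and under homogeneity, faithfulness, and continuity, it shows that \textit{Weak Consistency} and the \textit{Independence of Clones} of \citet{tideman1987} are incompatible with ties being exceptional. It does not say how many alternatives must be tied. Our bounds answer this under a weaker clone condition, without faithfulness or continuity. The use of convex winning regions around the uniform profile follows \citet{young1975} and \citet{bbs2016}. The rule that attains $m/2$ is the plurality veto core, known from work on metric distortion \citep{ghs2020,kk2022,kk2023}. \citet{ik2021} computed the same expected size for the related proportional veto core. The rules we construct for the transition use geometric weights, as do the scoring rules of \citet{kin2024}. \citet{delemazure2026} varies the notion of a clone in another direction, by relaxing adjacency.

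\section{Model}

Let $\cL(X)$ be the set of strict linear orders on a finite nonempty set $X$ of alternatives. A profile $R$ on $X$ assigns such an order to each member of a finite nonempty set of voters. A rule $F$ assigns a nonempty set $F(R)\subseteq X$ of winners to every profile on at most $m$ alternatives. We write $R+R'$ for the union of two profiles on $X$ with disjoint electorates, and $kR$ for a union of $k$ copies of $R$.

Fix a rational $p\in(0,1)$, and write $q=1-p$ throughout. Let $x\in X$ and $x'\notin X$. A \textit{$p$-clone extension} $\widetilde R$ of $x$ at $R$ is obtained as follows. Among the voters with any given order, a fraction $p$ inserts $x'$ immediately below $x$, and a fraction $q$ inserts it immediately above $x$. We call this operation \textit{cloning $x$}.

\subsection{Axioms and the number of winners}

\begin{itemize}
\item[] \textbf{\textit{Anonymity}.} Renaming the voters does not change $F(R)$.
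\item[] \textbf{\textit{Neutrality}.} $F(\pi R)=\pi(F(R))$ for every permutation $\pi$ of $X$.
\item[] \textbf{\textit{Homogeneity}.} $F(kR)=F(R)$ for every positive integer $k$.
\item[] \textbf{\textit{Weak Consistency}.} $F(R)\cap F(R')\subseteq F(R+R')$.
\item[] \textbf{\textit{$p$-Clone Resistance} (\textit{$p$-CR}).} $F(\widetilde R)\cap X=F(R)$ for every $p$-clone extension $\widetilde R$ of $R$.
\item[] \textbf{\textit{$p$-Winner Retention} (\textit{$p$-WR}).} $F(R)\subseteq F(\widetilde R)$ for every $p$-clone extension $\widetilde R$ of $R$.
\end{itemize}

A rule is \textit{admissible} if it satisfies the first four axioms. \textit{Consistency} requires equality in \textit{Weak Consistency} when the left side is nonempty. Together with \textit{Anonymity} and \textit{Neutrality}, it implies admissibility. For an admissible rule we identify a profile with its vector of voter counts in $\mR^{\cL(X)}$, and we allow nonnegative rational counts.

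\textit{Independence of Clones} concerns a set $B$ that is consecutive in every order of $R$, and the profile $R'$ obtained by deleting all members of $B$ except one, $x$. It requires that $F(R)\setminus B=F(R')\setminus B$, and that $F(R)$ meets $B$ if and only if $x\in F(R')$. For admissible rules it implies \textit{$1/2$-CR}, because a $1/2$-clone extension is symmetric in $x$ and $x'$.

Fix a set $A$ of $m$ alternatives. Let $R_n$ consist of $n$ independent uniformly random orders on $A$ (impartial culture), and define
\[
w(F)=\liminf_{n\to\infty}\mE\,|F(R_n)|.
\]
Let $\wCR(m,p)$ and $\wWR(m,p)$ be the infima of $w(F)$ over admissible rules satisfying \textit{$p$-CR} and \textit{$p$-WR}, respectively. Then $1\le\wWR\le\wCR\le m$. All our upper bounds also hold with $\limsup$ in place of $\liminf$.

Reversing every order before applying $F$ preserves admissibility and $w(F)$, and exchanges $p$ with $1-p$. We therefore assume $p\ge1/2$.

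\section{Results}

The three-alternative scoring rules of \citet[Theorem~2(i)]{goto2026} give $\wCR(3,p)=1$. Our first theorem treats larger sets.

\begin{theorem}\label{thm:half}
Let $p\in[1/2,1)$ be rational and $m\ge4$. Then $\wWR(m,p)>1$, and
\[
\frac m2-\frac{p^{m-1}}{1-p}\,m^2\sqrt{\ln m}\ \le\ \wWR(m,p)\ \le\ \wCR(m,p)\ \le\ \frac m2 .
\]
The bounds for $p=1/2$ also hold for the infimum of $w(F)$ over admissible rules satisfying \textit{Independence of Clones}.
\end{theorem}

The second theorem lets $p$ depend on $m$. We use the convention $e^{-\infty}=0$.

\begin{theorem}\label{thm:transition}
Let $p_m\in[1/2,1)$ be rational numbers with $(1-p_m)m\to\lambda\in[0,\infty]$. As $m\to\infty$,
\begin{enumerate}[(i)]
\item $\wWR(m,p_m)=m^{1-e^{-2\lambda}+o(1)}$;
\item $m^{1-e^{-2\lambda}-o(1)}\le\wCR(m,p_m)\le m^{1-e^{-16\lambda}+o(1)}$.
\end{enumerate}
\end{theorem}

All the lower bounds follow from Theorem~\ref{thm:threshold}. Its proof shows that, near the uniform profile, an alternative wins as soon as its positional score exceeds a threshold $h$ determined by the other scores, and that cloning forces $h$ to be small.

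Fix $a\in A$. Let $(G_b)_{b\in A}$ be independent standard normal variables with average $\bar G$, and put $Z=G_a-\bar G$ and $G=(G_b)_{b\ne a}$. Then $Z$ is centered normal with variance $1-1/m$, and it is independent of the differences between the coordinates of $G$. In $\mR^{A\setminus\{a\}}$, let $\mathbf 1_B$ be the indicator vector of $B$, let $\mathbf 1_b=\mathbf 1_{\{b\}}$, and define
\[
h_0(v)=\frac1m\sum_{b\ne a}(\max v-v_b).
\]
A function is \textit{sublinear} if it is subadditive and positively homogeneous. A finite sublinear function is continuous.

\begin{theorem}\label{thm:threshold}
Let $m\ge4$, let $p\in[1/2,1)$ be rational, and let $F$ be an admissible rule satisfying \textit{$p$-WR}. There is a sublinear function $h:\mR^{A\setminus\{a\}}\to[0,\infty)$, invariant under permuting the coordinates and under adding a constant to all of them, such that
\begin{equation}\label{eq:gauss}
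w(F)\ge m\Pr[Z>h(G)]
\end{equation}
and the following hold.
\begin{enumerate}[(i)]
\item $h(-\mathbf 1_b)\le\min\{1/m,\ p^{m-1}/q\}$ for every $b\ne a$.
\item If $0<\varepsilon<1/4$ and $|B|+1\le\varepsilon^2m$, then $h(\mathbf 1_B)\le p^{(1-2\varepsilon)m}/(1-\varepsilon)$.
\item The functions $h$ and $h_0$ are different.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Step 1: winners have nonnegative scores.}
Let $K\subseteq\mR^{\cL(A)}$ be the closed convex cone generated by the profiles at which $a$ wins. The $m$ permuted copies of $K$ cover the nonnegative orthant, so $K$ has nonempty interior.

Moreover, $a$ wins at every profile $R\in\inte K$. Indeed, a convex set and its closure have the same interior, so by Carath\'eodory's theorem $R$ is a positive combination of linearly independent profiles at which $a$ wins. Independence makes the coefficients rational, and \textit{Weak Consistency} and \textit{Homogeneity} give $a\in F(R)$.

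Let $U$ be the profile containing each order once. By symmetry, $U\in K$. If $U\in\inte K$, the law of large numbers gives $w(F)=m$, and we take $h=0$.

Otherwise, some nonzero linear functional is nonnegative on $K$ and vanishes at $U$. It is positive on $\inte K$. Its average over the permutations fixing $a$ has the same properties, and the value of this average on an order depends only on the position of $a$. We obtain a nonzero score vector $(s_1,\ldots,s_m)$ with $\sum_js_j=0$. Let $S_b(R)$ be the total score of $b$. By \textit{Neutrality}, for every profile $R$ on $A$,
\begin{equation}\label{eq:nonneg}
b\in F(R)\quad\Longrightarrow\quad S_b(R)\ge0 .
\end{equation}

\textit{Step 2: the threshold.}
The linear map $S=(S_b)_{b\in A}$ takes values in $H=\{v\in\mR^A\mid\sum_bv_b=0\}$. It is onto $H$, as one sees by swapping two alternatives that occupy positions with different scores. Let $T$ be the closure of $K+\mR U$.

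Suppose that $\xi\in\mR^{\cL(A)}$ is rational and $S_b(\xi)<0$ for all $b\ne a$. For a large integer $t$, the vector $\xi+tU$ is a profile. By \eqref{eq:nonneg}, only $a$ can win there, so $a$ does win and $\xi\in T$. Taking limits, $T$ contains every $\xi$ with $S_b(\xi)\le0$ for all $b\ne a$. In particular, it contains $\ker S$. Hence $T=S^{-1}(C)$ for a closed convex cone $C\subseteq H$. This cone is invariant under permutations fixing $a$, and
\[
\{v\in H\mid v_b\le0\text{ for all }b\ne a\}\ \subseteq\ C\ \subseteq\ \{v\in H\mid v_a\ge0\}.
\]

Fixing the coordinates $v_{-a}=(v_b)_{b\neq a}$ up to a common additive constant determines a line in $H$, parametrized by $v_a$. By these inclusions, $C$ meets the line in a half-line, unbounded above, with a nonnegative endpoint. Call the endpoint $h(v_{-a})$. Then
\[
C=\{v\in H\mid v_a\ge h(v_{-a})\},
\]
and $h$ is sublinear and has the stated invariances. Note that $S(R)\in C$ whenever $a\in F(R)$.

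By the central limit theorem, $(R_n-nU/m!)/\sqrt n$ converges in distribution to a centered Gaussian vector $\xi$. The vector $S(\xi)$ is exchangeable, has sum zero, and is not identically zero. It is therefore distributed as a positive multiple of $(G_b-\bar G)_{b\in A}$.

The open sets $\inte K-tU$ increase with $t$. Their union is open, convex, and dense in $T$, so it equals $\inte T$. The portmanteau theorem gives, for each $t$,
\[
\liminf_{n\to\infty}\Pr[R_n\in\inte K]\ge\Pr[\xi\in\inte K-tU].
\]
As $t\to\infty$, the right side tends to $\Pr[\xi\in\inte T]\ge\Pr[Z>h(G)]$. With \textit{Neutrality}, this proves \eqref{eq:gauss}.

\textit{Step 3: only the first score is positive.}
As in \citet{goto2026}, take the $m-1$ cyclic shifts of an order on $m-1$ members of $A$, each with weight one, and clone one alternative $x$. All original alternatives win before entry by symmetry, and after entry by \textit{$p$-WR}.

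For $1\le j\le m-2$, the alternative $j$ steps after $x$ in the cycle now occupies every position except $j+1$ once, so its score is $-s_{j+1}$. The score of $x$ is $\sum_{i<m}(ps_i+qs_{i+1})=-qs_1-ps_m$. By \eqref{eq:nonneg},
\[
s_2,\ldots,s_{m-1}\le0,\qquad qs_1+ps_m\le0 .
\]
The first inequalities give $s_1+s_m\ge0$. If $p>1/2$, it follows that $(p-q)s_m\le0$, so $s_m\le0$ and $s_1>0$. If $p=1/2$, then $s$ is a multiple of $(1,0,\ldots,0,-1)$. Replacing $F$ by its reversal if necessary, we may again assume $s_1>0$. After scaling,
\begin{equation}\label{eq:signs}
s_1=1,\qquad s_j\le0\quad(j\ge2),\qquad s_m\le-q/p<0 .
\end{equation}

\textit{Step 4: profiles at which $a$ wins with a low score.}
Let $k\ge1$, $\ell\ge0$, and $k+\ell\le m-1$. Take the $k$ cyclic shifts of an order on $k$ alternatives including $a$, each with weight one, and append a further alternative $y$ at the bottom of each. Then $y$ loses. Otherwise we could clone $a$ until all of $A$ is present, and $y$ would win with score $ks_m<0$. By symmetry, all $k$ alternatives in the cycle win.

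Now clone $a$ successively $\ell$ times, and clone $y$ successively $m-1-k-\ell$ times. This gives a profile $Q(k,\ell)$ on $A$ at which $a$ wins.

We use these profiles as follows. Suppose that $v\in C$, that its coordinates in $B\subseteq A\setminus\{a\}$ have average $\alpha$, and that its coordinates outside $B\cup\{a\}$ have average $\alpha'<\alpha$. Averaging $v$ over the permutations that fix $a$ and preserve $B$ gives another point of $C$. Therefore
\begin{equation}\label{eq:average}
h(\mathbf 1_B)\le\frac{v_a}{\alpha-\alpha'} .
\end{equation}

For (i), take $B=A\setminus\{a,y\}$, so that $h(\mathbf 1_B)=h(-\mathbf 1_y)$. At $Q(m-1,0)$, the score of $y$ is $(m-1)s_m$ and every other score is $-s_m$. Thus \eqref{eq:average} gives the bound $1/m$.

For the other bound we may assume $p^{m-1}\le q$, since otherwise it is weaker than the first. At $Q(1,m-2)$, alternative $a$ is first with weight $p^{m-2}$, so $S_a\le p^{m-2}\le q/p$. Also $S_y=s_m\le-q/p$. The scores sum to zero, so $\alpha\ge0$. Now \eqref{eq:average} gives the bound $p^{m-1}/q$.

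For (ii), assume $B\ne\emptyset$, put $k=|B|+1$, and let the cycle in $Q(k,\ell)$ consist of $B\cup\{a\}$. Write
\[
\beta=\sum_{i\le k}s_i=\sum_{i>k}|s_i|>0 .
\]
Among the voters who initially put $a$ in position $i$, a fraction $p^\ell$ keeps it there. The others move it to positions with nonpositive scores. A member of $B$ that is initially in position $i$ either stays there or moves to position $i+\ell$, and it can move only if $i\ge2$. By \eqref{eq:signs},
\[
S_a\le p^\ell\beta,\qquad S_b\ge\beta-\sum_{i=2}^k|s_{\ell+i}|\quad(b\in B).
\]
Consider the values $\ell=m-1-jk$ for $j=1,\ldots,\lceil1/\varepsilon\rceil$. Since $2\le k\le\varepsilon^2m$, each satisfies $\ell\ge(1-2\varepsilon)m\ge k$. The corresponding sets $\{\ell+2,\ldots,\ell+k\}$ are disjoint subsets of $\{k+1,\ldots,m\}$. For one of them, the sum in the bound on $S_b$ is therefore at most $\varepsilon\beta$. For that $\ell$ we have $\alpha\ge(1-\varepsilon)\beta$. Since $S_a\ge0$ and the scores sum to zero, $\alpha'<0$. Inequality \eqref{eq:average} gives (ii).

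For (iii), observe that a vector $v\in H$ satisfies $v_a\ge h_0(v_{-a})$ exactly when $v_a$ is a largest coordinate. If $h=h_0$, then every winner at every profile on $A$ has a maximal score. The profile in Step~3 then gives $s_2=\cdots=s_{m-1}$, and in particular $s_2=s_3$. Consider $Q(2,1)$, which for $m=4$ is Goto's obstruction. The other member $b$ of the cycle has
\[
S_b-S_a=(s_1+s_3)-(ps_1+s_2+qs_3)=q(s_1-s_2)>0,
\]
although $a$ wins. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
\textit{Lower bounds.}
Let $F$ be admissible and satisfy \textit{$p$-WR}, and take $h$ from Theorem~\ref{thm:threshold}. Subtracting $\max v$ from all coordinates and using sublinearity gives
\begin{equation}\label{eq:hbound}
h(v)\le\min\{1/m,\ p^{m-1}/q\}\sum_{b\ne a}(\max v-v_b).
\end{equation}
Thus $h\le h_0$. By part (iii) and continuity, the inequality is strict on a nonempty open set. Since $Z$ has a positive density and is independent of $(h(G),h_0(G))$,
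\[
w(F)\ge m\Pr[Z>h(G)]>m\Pr[Z>h_0(G)]=1 .
\]

This gap is uniform in $F$. Suppose that $w(F_i)\to1$ along a sequence of such rules. Eventually $w(F_i)<m$, so Steps~2--4 above apply to $F_i$. The score vectors normalized by \eqref{eq:signs} are bounded. The functions $h_i$ are sublinear and bounded by $h_0$, so they are uniformly Lipschitz. Along a subsequence, the score vectors converge to some $s$ satisfying \eqref{eq:signs}, and the $h_i$ converge locally uniformly to some $h\le h_0$. Then $m\Pr[Z>h(G)]\le1$, which forces $h=h_0$. The profiles used to prove part (iii) do not depend on the rule, and the inequalities $S_a\ge h_i(S_{-a})$ at these profiles and their relabellings pass to the limit. That proof therefore gives $h\ne h_0$, a contradiction. Hence $\wWR(m,p)>1$.

Next, $\mE\max G\le\sqrt{2\ln m}$, and the density of $Z$ is below $1/2$. By independence and \eqref{eq:hbound},
\[
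\Pr[Z>h(G)]\ge\frac12-\frac12\,\mE\,h(G)\ge\frac12-\frac{p^{m-1}}q\,m\sqrt{\ln m}.
\]
Multiplying by $m$ gives the displayed lower bound. \textit{Independence of Clones} implies \textit{$1/2$-WR}, so the lower bounds apply to it too.

\textit{Upper bound.}
The plurality veto core is defined for any number of alternatives, as follows. Create one token labelled $b$ for each voter who ranks $b$ first. An alternative $a$ wins if the tokens can be handed out, one per voter, so that every voter ranks $a$ weakly above the label she receives. Call this an allocation for $a$. By Birkhoff's theorem, allowing fractional allocations does not change the winners.

For any group of voters and an equally large nonempty collection of tokens, some label has an allocation. Following \citet{kk2022}, let the voters take turns removing their least preferred remaining token; the last label removed works. So winners exist. The rule is anonymous and neutral. Allocations for disjoint electorates can be combined, which gives \textit{Weak Consistency}. They can also be averaged over copies of a voter, which gives \textit{Homogeneity}.

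Let $B$, $x$, and $R'$ be as in \textit{Independence of Clones}. The tokens of $R'$ arise by giving the label $x$ to all tokens with labels in $B$. This identifies the allocations for any $a\notin B$ in the two profiles. It also turns an allocation for a member of $B$ into one for $x$. Conversely, take an allocation for $x$, and redistribute the tokens with labels in $B$ among their holders by the procedure above. The result is an allocation for some member of $B$. (If there are no such tokens, any member works.) This proves \textit{Independence of Clones}.

For \textit{$p$-CR}, it remains to check that a cloned winner $x$ itself still wins. Average an allocation for $x$ over voters with the same order. After cloning, the voters who prefer $x$ to $x'$ hold a fraction $p$ of the mass of the old $x$-tokens. A fraction $q\le p$ of that mass must be relabelled $x'$, and we take it from the part they hold.

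Finally, a voter who ranks a winner $a$ last must receive a token labelled $a$. So $a$ has at least as many first places as last places. At $R_n$, the probability of this event tends to $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transition}]
Write $p=p_m$.

\textit{Step 1: the lower bounds.}
Fix $0<\varepsilon<1/4$, and choose a constant $M>0$ with $\Pr[G_b>M]<\varepsilon^2/2$. With probability tending to one, the following three statements hold:
\[
\bigl|\{b\ne a\mid G_b>M\}\bigr|+1\le\varepsilon^2m,\qquad
\max G\le\sqrt{2\ln m},\qquad
\frac1m\sum_{b\ne a}(M-G_b)^+\le M+1 .
\]
Write $G=M+(G-M)^+-(M-G)^+$, coordinate by coordinate. The vector $(G-M)^+$ is a nonnegative combination of the indicators of its upper level sets, with total coefficient at most $\sqrt{2\ln m}$. Apply Theorem~\ref{thm:threshold}(ii) to these indicators, and Theorem~\ref{thm:threshold}(i) to the last term. On the above event, for every admissible rule satisfying \textit{$p$-WR},
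\[
h(G)\le\frac{p^{(1-2\varepsilon)m}}{1-\varepsilon}\sqrt{2\ln m}+M+1 .
\]
The fraction tends to $\theta_\varepsilon=e^{-(1-2\varepsilon)\lambda}/(1-\varepsilon)$. Since $Z$ is independent of $h(G)$, inequality \eqref{eq:gauss} and the Gaussian tail estimate give $\wWR\ge m^{1-\theta_\varepsilon^2-o(1)}$. Letting $\varepsilon\to0$ proves both lower bounds.

\textit{Step 2: a geometric score.}
The upper bounds are trivial for $\lambda=\infty$. Assume $\lambda<\infty$, so that $p>1/2$ for large $m$. Put
\[
\gamma=\frac{2p-1}{p},\qquad [k]=1+\gamma+\cdots+\gamma^{k-1}.
\]
Then $0<\gamma\le p$ and $p\gamma+q=p$. Also $m(1-\gamma)\to\lambda$ and $\gamma^m\to e^{-\lambda}$.

For a profile on $X$, let $t(b)$ be the fraction of voters who rank $b$ first. For $V\subseteq X$, let $g_V(b)$ be the average over voters of $\gamma^j$, where $j$ is the number of members of $V$ that the voter ranks below $b$. Suppose that $x\in V$ is cloned and $x'$ is added to $V$. Marking the new values by a tilde, we have, for each original $b\ne x$,
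\begin{equation}\label{eq:cloning}
\begin{aligned}
\tilde t(x)&=p\,t(x), & \tilde t(x')&=q\,t(x), & \tilde t(b)&=t(b),\\
\tilde g(x)&=p\,g_V(x), & \tilde g(x')&\ge q\,g_V(x), & \gamma g_V(b)\le\tilde g(b)&\le g_V(b).
\end{aligned}
\end{equation}
Here we used $p\gamma+q=p$ and $p+q\gamma\ge q$. For $|X|=k$, define
\[
\sigma(b)=t(b)-g_X(b)/[k].
\]
These are positional scores divided by the number of voters, and they sum to zero.

Both rules below choose the set $\{a\mid\sigma(a)\ge\theta_m\max\sigma\}$ at every profile on $A$ that contains all orders, where $\theta_m\to\theta\in(0,1]$. For any such rule, the central limit theorem gives
\begin{equation}\label{eq:count}
w(F)\le m\Pr\Bigl[Z\ge\theta_m\bigl(\max_{b\in A}G_b-\bar G\bigr)\Bigr]\le m^{1-\theta^2+o(1)} .
\end{equation}
For the second inequality, fix $\delta>0$. The probability that $\max_bG_b-\bar G<(1-\delta)\sqrt{2\ln m}$ decays faster than every power of $m$. Outside that event, apply the tail bound for $Z$, and then let $\delta\to0$.

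\textit{Step 3: a rule satisfying $p$-WR.}
With $k$ alternatives, choose all $a$ such that
\[
\sigma(a)\ge\gamma^{k-1}\max\sigma .
\]
Since $\max\sigma\ge0$, a maximizer of $\sigma$ wins. The condition is a system of homogeneous linear inequalities in the voter counts, and it treats alternatives symmetrically. So the rule is admissible.

Clone $x$, and put $\Delta=g_X(x)/([k][k+1])$. Fix $b\in X\setminus\{x\}$, and consider a voter who originally has $i$ alternatives below $x$ and $j$ below $b$. Her term in the average defining $\tilde\sigma(b)-\sigma(b)$ is
\[
\frac{\gamma^j}{[k]}-\frac{\gamma^{j+1}}{[k+1]}=\frac{\gamma^j}{[k][k+1]}\quad\text{if }j>i,
\qquad
\frac{\gamma^j}{[k]}-\frac{\gamma^j}{[k+1]}=\frac{\gamma^{j+k}}{[k][k+1]}\quad\text{if }j<i .
\]
In both cases the final exponent lies between $i+1$ and $i+k-1$. Together with \eqref{eq:cloning}, this gives
\[
\gamma^{k-1}\Delta\le\tilde\sigma(b)-\sigma(b)\le\gamma\Delta,\qquad
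\tilde\sigma(x)=p\bigl(\sigma(x)+\gamma^k\Delta\bigr),\qquad
\tilde\sigma(x')\le q\bigl(\sigma(x)+\gamma^k\Delta\bigr).
\]
Hence $\max\tilde\sigma\le\max\sigma+\gamma\Delta$. An original winner $a$ has $\sigma(a)\ge0$. Whether or not $a=x$, it follows that
\[
\tilde\sigma(a)\ge p\bigl(\sigma(a)+\gamma^k\Delta\bigr)\ge p\gamma^{k-1}(\max\sigma+\gamma\Delta)\ge\gamma^k\max\tilde\sigma .
\]
So the rule satisfies \textit{$p$-WR}. Inequality \eqref{eq:count} with $\theta_m=\gamma^{m-1}\to e^{-\lambda}$ completes the proof of (i).

\textit{Step 4: a rule satisfying $p$-CR.}
We must now also prevent a loser from becoming a winner. To do so, we require a winner to pass a test after every possible way of deleting clones. Fix $0<\theta<e^{-8\lambda}$, and put $c=1/[m]$.

Let $R$ be a profile on $X$, where $|X|\le m$. A \textit{reduction} of $R$ is a possibly empty sequence of steps. Each step takes two remaining alternatives that are adjacent, among the remaining ones, in every voter's order. One of them \textit{absorbs} the other, which is deleted. Let $V$ be the set of survivors, let $D=m-|V|$, and let $d(b)$ be the number of steps in which $b$ is the absorber.

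Following the absorptions assigns a survivor $\hat a$ to every $a\in X$. The alternatives assigned to one survivor are consecutive in every order of $R$. With $t$ and $g_V$ computed in $R$, define
\[
\begin{aligned}
\tau(b)&=p^{-d(b)}t(b), &\qquad L&=\sum_{b:\,\hat b=\hat a}t(b)-c\,g_V(\hat a),\\
\eta&=1-\sum_{b\in V}\tau(b), & Y&=\max_{b\in V}\bigl(\tau(b)-c\gamma^Dg_V(b)\bigr)^+ .
\end{aligned}
\]
The rule chooses $a$ if every reduction satisfies
\begin{equation}\label{eq:test}
\min\{L,\ p^DL\}+\frac{\eta}{\sqrt m}\ \ge\ \theta Y .
\end{equation}
Step~5 shows that a winner exists when $m$ is large.

The rule is anonymous, neutral, and homogeneous. A reduction of $R+R'$ is a reduction of both $R$ and $R'$. For a fixed reduction, the left side of \eqref{eq:test} is concave in the voter shares and the right side is convex. This gives \textit{Weak Consistency}. If all orders on $A$ occur, only the empty reduction is available, and \eqref{eq:test} reads $\sigma(a)\ge\theta\max\sigma$.

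Let $\widetilde R$ be a $p$-clone extension of $x$ at $R$, and let $a\in X$. Any reduction of $R$, preceded by the step in which $x$ absorbs $x'$, is a reduction of $\widetilde R$ with the same $D$, $L$, $\eta$, and $Y$. Thus, if $a$ wins at $\widetilde R$, it wins at $R$.

Conversely, suppose that $a$ wins at $R$, and take a reduction of $\widetilde R$. Every order in $R$ appears in $\widetilde R$ with both arrangements of $x$ and $x'$. So, while both remain, no third alternative is adjacent to $x$ in all orders, or to $x'$ in all orders. There are consequently two cases.

In the first case, some step merges $x$ and $x'$, and no earlier step involves either. Omitting this step, and renaming $x'$ as $x$ afterwards if necessary, gives a reduction of $R$. All the quantities agree unless $x'$ survives. If it does, its value of $\tau$ is $q/p\le1$ times that of $x$ in the reduction of $R$. This can only raise $\eta$ and lower $Y$. So \eqref{eq:test} holds.

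In the second case, no step involves $x$ or $x'$. The same steps then form a reduction of $R$. On passing from $R$ to $\widetilde R$, the number $D$ falls by one and $\eta$ is unchanged. By \eqref{eq:cloning}, $Y$ does not increase. Also by \eqref{eq:cloning}, $L$ does not decrease if $a\ne x$, and it is multiplied by $p$ if $a=x$. In either event the minimum in \eqref{eq:test} does not decrease, so \eqref{eq:test} holds again. This proves \textit{$p$-CR}.

\textit{Step 5: a winner exists.}
Put
\[
\rho=\gamma^m,\qquad \Lambda=m(1-\gamma),\qquad u=\frac{c\rho}{2m},\qquad \kappa=c(1-\gamma)=\frac{2\Lambda u}{\rho}.
\]
Recall that $\rho\to e^{-\lambda}$ and $\Lambda\to\lambda$. The constants in $O(\cdot)$ below depend only on $\lambda$.

Let $P=\{b\in X\mid t(b)>mu\}$ and $z=m-|P|$. The set $P$ is nonempty because $c\rho\le1/m$. Since $\sum_{b\in P}g_P(b)=[\,|P|\,]$,
\[
\sum_{b\in P}\bigl(t(b)-c\,g_P(b)\bigr)\ \ge\ c\bigl([m]-[\,|P|\,]\bigr)-\frac{zc\rho}2\ \ge\ \frac{zc\rho}2 .
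\]
Choose $a\in P$ maximizing $t(a)-c\,g_P(a)$, and call the maximum $\psi$. Then
\begin{equation}\label{eq:psi}
\psi\ge zu\ge0,\qquad t(b)\le\psi+c\,g_P(b)\quad\text{for all }b\in X .
\end{equation}
For $b\notin P$, the second inequality follows from $g_P(b)\ge\rho$.

We show that $a$ passes every test. Fix a reduction, and let $j=|P\setminus V|$. Then $D\le z+j$ and $|V\setminus P|\le z$.

In any voter's order, each survivor other than $\hat a$ that is below $a$ is also below $\hat a$. The other members of $P$ below $a$ belong to $((P\setminus V)\cup\{\hat a\})\setminus\{a\}$, which has at most $j$ elements. Hence $c\,g_V(\hat a)\le c\,g_P(a)+j\kappa$, and so $L\ge\psi-j\kappa$. Since $p^D\ge\rho$,
\begin{equation}\label{eq:L}
\min\{L,\ p^DL\}\ge\rho\psi-O(ju).
\end{equation}

For $b\in V$, we have $\tau(b)\le\gamma^{-D}t(b)$ and $g_V(b)\ge\gamma^zg_P(b)$. By \eqref{eq:psi},
\[
\tau(b)-c\gamma^Dg_V(b)\le\gamma^{-D}\bigl(\psi+c\,(1-\gamma^{2D+z})\bigr)\le\frac{\psi+(3z+2j)\kappa}{\rho}.
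\]
Since $z\kappa\le2\Lambda\psi/\rho$, we obtain
\begin{equation}\label{eq:Y}
Y\le\frac{\rho+6\Lambda}{\rho^2}\,\psi+O(ju).
\end{equation}

Finally, $p^{-d(b)}-1\le d(b)(1-\gamma)/\rho$, while $\sum_{b\in V}d(b)\le D$ and $t(b)\le\psi+c$. Therefore
\begin{equation}\label{eq:eta}
\eta=\sum_{b\in X\setminus V}t(b)-\sum_{b\in V}\bigl(p^{-d(b)}-1\bigr)t(b)
\ge jmu-\frac{\Lambda\psi+(z+j)\kappa}{\rho}
\ge jmu-O(\psi+ju).
\end{equation}

By \eqref{eq:L}--\eqref{eq:eta}, the left side of \eqref{eq:test} minus the right side is at least
\[
\psi\Bigl(\rho-\theta\,\frac{\rho+6\Lambda}{\rho^2}-O(m^{-1/2})\Bigr)+ju\bigl(\sqrt m-O(1)\bigr).
\]
We have $e^{-\lambda}+6\lambda\le1+5\lambda+\lambda^2/2\le e^{5\lambda}$. The first bracket thus tends to a limit of at least $e^{-\lambda}-\theta e^{7\lambda}>0$. For large $m$ both brackets are positive, uniformly over profiles and reductions, and so $a$ wins.

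Inequality \eqref{eq:count} now gives $\wCR\le m^{1-\theta^2+o(1)}$. Letting $\theta$ increase to $e^{-8\lambda}$ proves (ii).
\end{proof}

We have not determined the exact exponent under \textit{$p$-CR} for $0<\lambda<\infty$.

\appendix
\section{Role of the Axioms}

The lower bounds in Theorem~\ref{thm:half} need both the clone condition and \textit{Weak Consistency}. We do not know whether any of the other three axioms can be dropped.

\begin{itemize}
\item[] \textbf{Without \textit{$p$-Winner Retention}.}
The Plurality rule is admissible and has $w(F)=1$.

\item[] \textbf{Without \textit{Weak Consistency}.}
Give a sequence $(b_0,\ldots,b_j)$ of distinct alternatives the value $p^{-j}$ times the fraction of voters whose order begins with it. Choose the first entries of the sequences of maximal value. This rule is anonymous, neutral, and homogeneous.

When $x$ is cloned, every old sequence keeps its value once $x'$ is inserted after any occurrence of $x$. Conversely, merging $x'$ into $x$ turns a new sequence of positive value into an old sequence of at least that value, because $q\le p\le1$. So the rule satisfies \textit{$p$-CR}.

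At the uniform profile, a sequence has value $m^{-1}\prod_{i=1}^j\bigl(p(m-i)\bigr)^{-1}$. For $m\ge5$ and $j\ge1$, this is below $1/m$. The rule therefore agrees with the Plurality rule near that profile, and $w(F)=1$ for $m\ge5$.
\end{itemize}

\end{document}
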